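\documentclass[english]{amsart}
\usepackage{amsfonts,amssymb,mathtools,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title[Equilibria of Pair-Based STDP]{On the Number of Equilibria of a Synaptic Weight under Pair-Based STDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the averaged dynamics of one synaptic weight in the model of spike-timing dependent plasticity (STDP) of Robert and Vignoud, which has Poisson input, an exponential plasticity curve, and a linear or rectified linear activation function.
Their simulations suggest that an inhibitory synapse has at most one positive equilibrium, stable only for Hebbian rules, whatever the pairing scheme.
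We determine exactly how far this is true.
It always holds for the all-to-all and nearest neighbor symmetric schemes.
For the reduced nearest neighbor scheme, it holds for all plasticity amplitudes if and only if the four rates of the model satisfy an explicit polynomial inequality.
Outside this region the number of stable equilibria is unbounded: for every $N$ we construct parameters, with low presynaptic rate, strong external input and very unequal plasticity time constants, for which Hebbian and anti-Hebbian rules both have at least $N$ stable weights.
In contrast, at an excitatory synapse the reduced scheme has at most two positive equilibria, and we give its phase diagram.
\end{abstract}

\maketitle

\section{Introduction}

A synapse can retain information only if its weight withstands the spontaneous activity of the two neurons it connects.
The number of weights that are stable under this activity is therefore a basic characteristic of a plasticity rule.
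If a single weight attracts all the others, the initial value is forgotten. If several are stable, part of it is kept.

In spike-timing dependent plasticity (STDP), a presynaptic and a postsynaptic spike change the weight by an amount that depends on their order and their delay.
A rule is \emph{Hebbian} when pre-post pairs potentiate and post-pre pairs depress~\cite{BiPoo}, and \emph{anti-Hebbian} in the opposite case~\cite{Fino}.
STDP also occurs at inhibitory synapses~\cite{Haas}.
Since weights vary slowly compared with spiking, their evolution is usually described by an averaged differential equation~\cite{Kempter,RVavg,RVscal}.

A model must also specify which pairs of spikes count~\cite{Morrison}.
This \emph{pairing scheme} is known to affect fixed points at excitatory synapses~\cite{Izhikevich,Burkitt}.
For inhibitory synapses, the role of the shape of the plasticity curve is studied in~\cite{Luz,Festa}.
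Multiple equilibria produced by anti-Hebbian plasticity are known in recurrent rate networks~\cite{Gong}.

The closest work is that of Robert and Vignoud~\cite{RV}.
For a single synapse, they compare the all-to-all scheme (PA), the nearest neighbor symmetric scheme (PNS) and its reduced version (PNR).
In the excitatory case they solve PA and PNS, and their simulations of PNR show up to two positive equilibria.
In the inhibitory case they analyze PA for small and for large weights, and simulate the other two schemes at one value of the external input.
All three schemes then give the same picture: there is at most one positive equilibrium, and it is stable only for Hebbian rules.
This suggests that the pairing scheme matters little for inhibition.

We show, in the same model, exactly where this picture ends.
It is always correct for PA and PNS. For PNR it is correct for all amplitudes precisely when an explicit quantity $\Delta$, given in~\eqref{eq:Delta}, is non-negative (Theorem~\ref{th:unique}).
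In the region $\Delta<0$ we construct inhibitory synapses with arbitrarily many stable weights, for either polarity (Theorem~\ref{th:many}).
This cannot happen at an excitatory synapse, where the two equilibria seen in simulations are the most that can occur (Theorem~\ref{th:exc}).
Table~\ref{tab} gives the resulting optimal bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
 & PA & PNS & PNR\\ \hline
Excitatory & $1$, see \cite{RV} & $1$, see \cite{RV} & $2$\\
Inhibitory, $\Delta\ge0$ & $1$ & $1$ & $1$\\
Inhibitory, $\Delta<0$ & $1$ & $1$ & unbounded\\ \hline
\end{tabular}
\medskip
\caption{Largest number of positive equilibria of the averaged equation, over all non-zero rules and all parameters with positive external input}
\label{tab}
\end{table}

The upper bounds use the variation diminishing method of Schoenberg and Karlin~\cite{Karlin}.
We prove the total positivity properties that it requires for two kernels attached to the membrane potential.
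The examples come from a different source: at a low input rate, crossing a given level requires a definite integer number of spikes.
All proofs are in the appendices.

\section{Theoretical analysis}

\subsection{Spike trains and membrane potential}

The model is that of~\cite{RV}.
The presynaptic spikes $(t_n)$ form a Poisson process on $\R$ with rate $\lambda>0$.
When the weight is fixed at $w>0$, the stationary membrane potential is $wY(t)$, where
\[
Y(t)=\sum_{t_n\le t}e^{-(t-t_n)},\qquad Y=Y(0).
\]
Given $(t_n)$, the postsynaptic spikes form a Poisson process with intensity $\beta(wY(t))$. The activation function is
\[
\beta(x)=\nu+x\quad(\text{excitatory, }\nu\ge0),\qquad
\beta(x)=(\nu-x)^+\quad(\text{inhibitory, }\nu>0),
\]
and $\nu$ is the external input.
The slope of $\beta$, a further parameter in~\cite{RV}, only fixes the unit of $w$ and is set to~$1$.

\subsection{Pairing schemes}

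A pre-post pair with delay $t>0$ contributes $B_1e^{-\gamma_1t}$ to the weight, and a post-pre pair contributes $B_2e^{-\gamma_2t}$.
Here $\gamma_1,\gamma_2>0$ and $(B_1,B_2)\ne(0,0)$.
The pairs that count are as follows.
\begin{itemize}
\item PA: every pair.
\item PNS: each spike with the latest earlier spike of the other neuron.
\item PNR: the pairs that have no spike of either neuron between them.
\end{itemize}

\subsection{The averaged equation}

In the slow-fast limit of~\cite{RV,RVavg,RVscal}, the weight follows
\begin{equation}\label{eq:ode}
\frac{\diff w}{\diff t}=f(w)=B_1F_1(w)+B_2F_2(w),
\end{equation}
where $f(w)$ is the stationary mean rate of the updates at fixed weight $w$.
All our results concern this equation.
Let $T_1$ and $T_2$ be the ages, at time $0$, of the last presynaptic spike and of the last postsynaptic spike. Then
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|ll}
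 & F_1(w) & F_2(w)\\ \hline
\text{PA} & \E\big[\beta(wY)\sum_{t_n\le0}e^{\gamma_1t_n}\big] & \lambda\E[\beta(wY)]/\gamma_2\\
\text{PNS} & \E\big[\beta(wY)e^{-\gamma_1T_1}\big] & \lambda\E\big[e^{-\gamma_2T_2}\big]\\
\text{PNR} & \E\big[\beta(wY)e^{-\gamma_1T_1}\ind{T_1<T_2}\big] & \lambda\E\big[e^{-\gamma_2T_2}\ind{T_2<T_1}\big]
\end{array}
\]
These functions are continuous and positive on $(0,\infty)$.

An \emph{equilibrium} is a zero of $f$ in $(0,\infty)$.
It is \emph{stable} if $f$ is positive just to its left and negative just to its right, and \emph{unstable} if the signs are reversed.
Equilibria can exist only for Hebbian rules, $B_1>0>B_2$, and anti-Hebbian rules, $B_1<0<B_2$. For these rules,
\begin{equation}\label{eq:ratio}
f(w)=B_1F_2(w)\big(R(w)-b\big),\qquad R=\frac{F_1}{F_2},\qquad b=\left|\frac{B_2}{B_1}\right|.
\end{equation}
The graph of $R$ thus describes all amplitudes at once.
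A downward crossing of the level $b$ is stable for Hebbian rules, and an upward crossing is stable for anti-Hebbian rules.

For PNR, an important role is played by
\begin{equation}\label{eq:Delta}
\Delta=\gamma_1\big((1+\lambda)(1+\nu)+\gamma_2\big)-\lambda\nu\gamma_2 .
\end{equation}
Note that $\Delta>0$ whenever $\gamma_2\le\gamma_1$.

\section{Results}

\subsection{Uniqueness at an inhibitory synapse has an exact boundary}

\begin{theorem}\label{th:unique}
Consider an inhibitory synapse.
\begin{enumerate}
\item[(a)] For PA, for PNS, and for PNR with $\Delta\ge0$, the function $R$ decreases strictly from $R(0+)$ to $0$. The values of $R(0+)$ for the three schemes are, respectively,
\[
\frac{\gamma_2}{\gamma_1},\qquad \frac{\nu+\gamma_2}{\lambda+\gamma_1},\qquad \frac{\lambda+\nu+\gamma_2}{\lambda+\nu+\gamma_1}.
\]
Hence there is no equilibrium if $b\ge R(0+)$, and exactly one otherwise. It attracts all positive weights if the rule is Hebbian, and is unstable if the rule is anti-Hebbian.
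\item[(b)] For PNR with $\Delta<0$, one has $\max R>R(0+)$. For almost every $b$ between these two values, Hebbian and anti-Hebbian rules each have at least one stable and one unstable equilibrium.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:PA}--\ref{app:PNR}.

\medskip\noindent\textbf{Discussion.}
Part (a) proves the inhibitory diagram of~\cite{RV} on the whole of its domain of validity.
If $\gamma_2>\gamma_1$, then $\Delta<0$ once $\lambda$ and $\nu$ are large.
So for PNR the diagram holds at all input rates if and only if $\gamma_2\le\gamma_1$, that is, if and only if the pre-post window is no longer than the post-pre window.

The failure in part (b) occurs at moderate values.
For $\lambda=\nu=\gamma_2=1$ one has $\Delta=5\gamma_1-1$, so that some anti-Hebbian rule has a stable weight exactly when $\gamma_1<1/5$.

\subsection{An inhibitory synapse can have arbitrarily many stable weights}

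\begin{theorem}\label{th:many}
Consider an inhibitory synapse with the PNR scheme.
\begin{enumerate}
\item[(a)] Let $N\ge1$ and $0<\delta<1/4$. There are $\kappa,\lambda_0>0$ with the following property. Fix $\lambda\in(0,\lambda_0)$ and $\gamma_2>0$, take $\nu$ sufficiently large, and set
\begin{equation}\label{eq:scaling}
\gamma_1=\frac{\lambda\gamma_2\ln\nu}{2\kappa\nu}.
\end{equation}
Then, for almost every $b$ in a neighborhood of $1$, every Hebbian or anti-Hebbian rule with $|B_2/B_1|=b$ has a stable and an unstable equilibrium in each of the $N$ disjoint intervals
\[
\left(\frac{\nu}{n+\delta},\frac{\nu}{n-\delta}\right),\qquad n=2,\dots,N+1 .
\]
\item[(b)] For every $\lambda\in(0,1)$ and $\gamma_2>0$, there are $\nu$, $\gamma_1$ and a Hebbian rule with at least two stable equilibria.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:many}.

\medskip\noindent\textbf{Discussion.}
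The update for a pair of spikes does not depend on $w$, and the activation function has a single corner.
Nevertheless there are stable weights close to $\nu/2,\nu/3,\dots,\nu/(N+1)$.
At the weight $\nu/n$, exactly $n$ simultaneous inputs are enough to silence the neuron.

The mechanism can be described informally.
For large $\nu$, the neuron fires rapidly unless it is almost or fully silenced, and most pre-post and post-pre contributions cancel.
The remainder compares two quantities: how often the potential passes near the level $\nu$, and how long the neuron stays silent after crossing it.
If $\nu/w$ is just below an integer $n$ and $\lambda$ is small, crossings are mostly due to bursts of $n$ spikes, which barely exceed the level.
If $\nu/w$ is slightly above $n$, one more spike is needed and the silence is much longer.
The drift therefore oscillates with the fractional part of $\nu/w$.

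The parameters in this construction are far from physiological values, and the drift near these equilibria is very small.
Its role is to show that no bound on the number of stable weights holds throughout the model.
A strong asymmetry of the windows is unavoidable at small $\lambda$: by Theorem~\ref{th:unique}, even two equilibria require $\gamma_2/\gamma_1>1+1/\lambda$.

\subsection{An excitatory synapse has at most two equilibria under the reduced scheme}

\begin{theorem}\label{th:exc}
Consider an excitatory synapse with the PNR scheme.
There is $w^*\in[0,\infty]$ such that $R$ is strictly increasing on $(0,w^*)$ and strictly decreasing on $(w^*,\infty)$.
In particular there are at most two equilibria, and at most one is stable.
Moreover $R(\infty)=1$, and
\[
w^*<\infty\iff\lambda\gamma_2>(\lambda-1)\gamma_1 .
\]
If $\nu>0$, then
\[
R(0+)=\frac{\lambda+\nu+\gamma_2}{\lambda+\nu+\gamma_1},\qquad w^*>0\iff\Delta>0 .
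\]
If $\nu=0$, then
\[
R(0+)=\frac{(1+\lambda)(\lambda+\gamma_2)}{\lambda(1+\lambda+\gamma_1)},\qquad w^*>0\iff(\lambda+2)\gamma_2<(\lambda+1)\gamma_1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exc}.

\medskip\noindent\textbf{Discussion.}
There are two equilibria exactly when $0<w^*<\infty$ and $\max(1,R(0+))<b<R(w^*)$.
The smaller one is then stable for anti-Hebbian rules, and the larger one for Hebbian rules.

For $\gamma_1=\gamma_2$, the theorem gives $w^*=0$ when $\nu=0$, and $0<w^*<\infty$ when $\nu>0$.
These are the two regimes found numerically in~\cite{RV}.
With unequal windows, the second equilibrium does not require external input. At $\nu=0$ it exists for some $b$ exactly when
\[
\frac{\lambda-1}{\lambda}<\frac{\gamma_2}{\gamma_1}<\frac{\lambda+1}{\lambda+2}.
\]

\section{Conclusion}

The optimal bound on the number of equilibria of~\eqref{eq:ode} is now known for each of the six combinations of pairing scheme and synapse type in~\cite{RV}.
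In five of them, the synapse has at most one stable positive weight.
In the sixth, an inhibitory synapse that pairs only consecutive spikes, it can have as many as one wishes.
By this measure, the pairing scheme has its largest effect at inhibitory synapses, although the effect is absent whenever $\gamma_2\le\gamma_1$.

We have not determined the largest number of equilibria of the inhibitory PNR scheme at a fixed presynaptic rate.
In particular, we do not know whether the condition $\lambda<1$ in Theorem~\ref{th:many}(b) is necessary.

\appendix

\section{The distribution of the shot noise}

We use the following classical facts, see~\cite{Gilbert}.
The variable $Y$ has mean $\lambda$, finite moments of all orders, and Laplace transform
\begin{equation}\label{eq:laplace}
\E\big[e^{-\xi Y}\big]=\exp\left(-\lambda\int_0^\xi\frac{1-e^{-u}}{u}\diff u\right).
\end{equation}
Its distribution function $Q$ has a density $q$, continuous and positive on $(0,\infty)$, and
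\begin{equation}\label{eq:delay}
yq(y)=\lambda\big(Q(y)-Q(y-1)\big),\qquad y>0 .
\end{equation}
In particular $Q(y)=Q(1)y^\lambda$ on $[0,1]$.

Decomposing at the last presynaptic spike gives
\begin{equation}\label{eq:last}
Y=e^{-T_1}(1+Y'),
\end{equation}
where $T_1$ is exponential with rate $\lambda$, and $Y'$ is independent of $T_1$ and distributed as $Y$.
Let $g$ be $C^1$ on $(0,\infty)$, with $g(y)$ and $yg'(y)$ bounded. Integration over $T_1$ in~\eqref{eq:last} yields
\begin{equation}\label{eq:shift}
\E\big[\lambda g(Y)+Yg'(Y)\big]=\lambda\E\big[g(1+Y)\big].
\end{equation}

\subsection{One change of sign}

The first lemma is a total positivity property of order two.
Shape properties of this family of laws go back to~\cite{Sato}; we prove the version needed here.

\begin{lemma}\label{lem:TP2}
\leavevmode
\begin{enumerate}
\item[(a)] The function $\rho(y)=yq(y)/Q(y)$ is non-increasing on $(0,\infty)$.
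\item[(b)] For $0<x<x'$, the ratio $Q(x'/w)/Q(x/w)$ is non-decreasing in $w$.
\item[(c)] Let $x_0>0$, and let $\phi$ be integrable on $(0,\infty)$, with $\phi\ge0$ on $(0,x_0)$, $\phi\le0$ on $(x_0,\infty)$ and $\phi(x)<0$ for all large $x$. Then
\[
w\mapsto\frac1{Q(x_0/w)}\int_0^\infty\phi(x)Q(x/w)\diff x
\]
is strictly decreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:delay}, $\rho=\lambda(1-\eta)$ with $\eta(y)=Q(y-1)/Q(y)$. Thus $\rho$ is constant on $(0,1]$.
Let $y_0\ge1$ be the supremum of the $y$ such that $\rho$ is non-increasing on $(0,y]$, and suppose that $y_0$ is finite. For $y>1$,
\[
(\ln\eta)'(y)=\frac{\rho(y-1)}{y-1}-\frac{\rho(y)}{y}.
\]
As $y\downarrow y_0$ this has a positive limit, which is infinite if $y_0=1$.
So $\rho$ decreases to the right of $y_0$, a contradiction. This proves (a).

The logarithmic derivative of the ratio in (b) is $(\rho(x/w)-\rho(x'/w))/w\ge0$.

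By (b), $\phi(x)Q(x/w)/Q(x_0/w)$ is non-increasing in $w$ for each $x$.
For fixed $w<w'$ the decrease is strict for all large $x$, because $Q(\infty)=1$ and $Q(x_0/w')<Q(x_0/w)$. This proves (c).
\end{proof}

\subsection{Two changes of sign}

By~\eqref{eq:laplace}, the function
\[
\ell(\xi)=\E\big[\xi Ye^{-\xi Y}\big]=\lambda(1-e^{-\xi})\,\E\big[e^{-\xi Y}\big]
\]
is positive, and $\int_0^\infty\ell(\xi)\diff\xi/\xi=1$.
The next lemma is a variation diminishing property of order three for the kernel $\ell(wv)$.
The second step of its proof is a standard type of argument, see~\cite{Karlin,Weinberger}.

\begin{lemma}\label{lem:TP3}
Let $\phi$ be a function on $(0,\infty)$, not almost everywhere zero, with $\phi\ge0$ on a possibly empty interval $I$ and $\phi\le0$ outside $I$.
Suppose that $H(w)=\int_0^\infty\phi(v)\ell(wv)\diff v/v$ converges absolutely for all $w>0$.
Then there are no $w_1<w_2<w_3$ with $H(w_1)\ge0$, $H(w_2)=0$ and $H(w_3)\ge0$.
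\end{lemma}

\begin{proof}
\emph{Step 1: the function $\omega(s)=-\frac{\diff^2}{\diff s^2}\ln\ell(e^s)$ is positive and log-concave.}
Put $\xi=e^s$ and $z=1-e^{-\xi}$, so that $\xi=\sum_{k\ge1}z^k/k$. Differentiation gives
\[
\omega(s)=\xi e^{-\xi}\big(\lambda+M(\xi)\big),\qquad M(\xi)=\frac{\xi-z}{z^2}=\sum_{k\ge0}\frac{z^k}{k+2}.
\]
Since $\diff z/\diff\xi=1-z$,
\[
M'=\sum_{k\ge0}\frac{2z^k}{(k+2)(k+3)},\qquad
M''=(1-z)\sum_{k\ge0}\frac{2(k+1)z^k}{(k+3)(k+4)}\le\frac15 .
\]
The inequality holds because $(k+3)(k+4)-10(k+1)=(k-1)(k-2)\ge0$ for all integers $k$. Also,
\[
M-M'=\sum_{k\ge0}\frac{(k+1)z^k}{(k+2)(k+3)}\ge\frac{1+z}{6}+\sum_{k\ge2}\frac{z^k}{5k}\ge\frac{\xi}{5}.
\]
Hence $M'+\xi M''\le M$, and
\[
(\ln\omega)''(s)=-\xi+\frac{\xi(M'+\xi M'')}{\lambda+M}-\left(\frac{\xi M'}{\lambda+M}\right)^2<0 .
\]

\emph{Step 2.} Suppose that $w_1,w_2,w_3$ exist.
Put $s_j=\ln w_j$ and $p_j(s)=\ell(w_je^s)/\ell(w_2e^s)$. Then
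\[
p_1'(s)=p_1(s)\int_{s_1}^{s_2}\omega(s+u)\diff u>0,\qquad
p_3'(s)=-p_3(s)\int_{s_2}^{s_3}\omega(s+u)\diff u<0 .
\]
By Step 1, $\omega(s+u)/\omega(s+s_2)$ is non-increasing in $s$ if $u>s_2$ and non-decreasing if $u<s_2$.
As $p_3/p_1$ is strictly decreasing, so is $-p_3'/p_1'$.
The curve $s\mapsto(p_1(s),p_3(s))$ is therefore the graph of a decreasing, strictly convex function in the positive quadrant.

Since $H(w_2)=0$, the interval $I$ has non-empty interior and is not $(0,\infty)$.
There are $d_1,d_3\ge0$ such that $1-d_1p_1(s)-d_3p_3(s)$ is positive for $s$ in the interior of $\ln I$ and negative outside its closure.
Indeed, if $\ln I$ is bounded, take the chord through the points of the curve that correspond to its ends.
If $\ln I$ is a half-line, take a horizontal or a vertical line. Then
\[
H(w_2)-d_1H(w_1)-d_3H(w_3)=\int_\R\phi(e^s)\big(1-d_1p_1(s)-d_3p_3(s)\big)\ell(w_2e^s)\diff s>0,
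\]
a contradiction.
\end{proof}

\subsection{Tails at low rates}

\begin{lemma}\label{lem:tail}
For $y>0$, one has $\E[Y\ind{Y>y}]\le\lambda\P(Y>y-1)$.
If $k\ge1$ is an integer and $k-1<y<k$, there are constants $c_y,C_y>0$ such that
\[
c_y\lambda^k\le\P(Y>y)\le C_y\lambda^k\qquad\text{for all }\lambda\le1 .
\]
\end{lemma}

\begin{proof}
Integration of~\eqref{eq:delay} gives
\[
y\P(Y>y)\le\E[Y\ind{Y>y}]=\lambda\int_{y-1}^y\P(Y>u)\diff u\le\lambda\P(Y>y-1).
\]
Iterating $k$ times gives the upper bound.
For the lower bound, put $\tau=\ln(k/y)$. If there are $k$ spikes in $(-\tau,0]$, then $Y>y$. This event has probability at least $e^{-\tau}(\lambda\tau)^k/k!$.
\end{proof}

\section{The drift of the reduced scheme}\label{app:drift}

From now on, $\mu_i=\lambda+\gamma_i$ and $m_i=\mu_i+\nu$ for $i=1,2$.
In this appendix the scheme is PNR and the synapse is of either type. For $\gamma\ge0$, set
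\[
\Lambda(x,t)=\int_0^t\beta(xe^{-s})\diff s,\qquad
U_\gamma(x)=\int_0^\infty e^{-(\lambda+\gamma)t-\Lambda(x,t)}\diff t .
\]
Let $D_x\in[0,\infty]$ satisfy $\P(D_x>t)=e^{-\Lambda(x,t)}$.
It is the time of the first postsynaptic spike when the potential starts at $x$ and receives no input. Put
\[
\psi_\gamma(x)=\E\big[e^{-(\lambda+\gamma)D_x}\big]=1-(\lambda+\gamma)U_\gamma(x).
\]
Finally, put $\alpha=\mu_1(\nu+\gamma_1)/\lambda$ and, for $0\le v<1$,
\[
A_1(v)=(1-v)^{m_1-1}(\mu_1+\alpha v),\qquad A_2(v)=(1-v)^{m_2-1}(\mu_2+\nu v).
\]

\begin{proposition}\label{prop:drift}
One has
\begin{equation}\label{eq:F12}
F_1(w)=\lambda\E\big[\psi_{\gamma_1}(w(1+Y))\big],\qquad F_2(w)=\lambda\E\big[\beta(wY)U_{\gamma_2}(wY)\big].
\end{equation}
When $\gamma_1$ and $\gamma_2$ are replaced by $0$, the two right-hand sides have a common value, denoted by $F_0(w)$.
Moreover $F_i(w)=\E[k_i(wY)]$, where
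\begin{equation}\label{eq:k}
k_1=\mu_1\beta U_{\gamma_1}-\gamma_1\psi_{\gamma_1},\qquad k_2=\lambda\beta U_{\gamma_2}.
\end{equation}
If $z=x\ge0$ in the excitatory case, or $z=-x$ with $0\le x\le\nu$ in the inhibitory case, then
\begin{equation}\label{eq:kA}
k_i(x)=\frac{\lambda}{m_i}\left(\nu+z\int_0^1A_i(v)e^{-zv}\diff v\right).
\end{equation}
\end{proposition}

\begin{proof}
Use~\eqref{eq:last} and put $x=w(1+Y')$.
Given $Y'$ and $T_1=t$, the event $T_1<T_2$ has probability $e^{-\Lambda(x,t)}$. Hence
\[
F_1(w)=\E\int_0^\infty\lambda e^{-\mu_1t}\beta(xe^{-t})e^{-\Lambda(x,t)}\diff t,
\]
which is the first formula.
Given the presynaptic spikes, $T_2$ has density
\begin{equation}\label{eq:T2}
\beta(wY(-t))\exp\left(-\int_{-t}^0\beta(wY(s))\diff s\right),\qquad t>0 .
\end{equation}
The event $T_1>t$ has probability $e^{-\lambda t}$ and is independent of $Y(-t)$.
On this event, the integral in~\eqref{eq:T2} equals $\Lambda(wY(-t),t)$. This gives the second formula.

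From $\Lambda(x,s+t)=\Lambda(x,s)+\Lambda(xe^{-s},t)$ we obtain
\[
xU_\gamma'(x)=1-(\lambda+\gamma+\beta(x))U_\gamma(x),
\]
and so $\lambda\psi_\gamma+x\psi_\gamma'=(\lambda+\gamma)\beta U_\gamma-\gamma\psi_\gamma$.
The functions $\psi_\gamma$ and $\beta U_\gamma$ are bounded, so~\eqref{eq:shift} applies.
With $\gamma=\gamma_1$ it gives~\eqref{eq:k}, and with $\gamma=0$ it gives the statement on $F_0$.

In the range of~\eqref{eq:kA}, $\Lambda(x,t)=\nu t+zv$ with $v=1-e^{-t}$. An integration by parts then gives
\begin{equation}\label{eq:U}
U_{\gamma_i}(x)=\int_0^1(1-v)^{m_i-1}e^{-zv}\diff v=\frac1{m_i}\left(1-z\int_0^1(1-v)^{m_i}e^{-zv}\diff v\right).
\end{equation}
Write $k_1=\lambda(1-\mu_1U_{\gamma_1})-\mu_1xU_{\gamma_1}'$ and $k_2=\lambda\nu U_{\gamma_2}+\lambda zU_{\gamma_2}$.
In each sum, use the second expression of~\eqref{eq:U} for the first term and the first expression for the second term. This gives~\eqref{eq:kA}.
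\end{proof}

For $c>0$, define
\begin{equation}\label{eq:H}
H_c=\frac{m_1F_1-c\,m_2F_2}{\lambda}=\frac{m_1F_2}{\lambda}\,(R-cR_0),\qquad R_0=\frac{m_2}{m_1}.
\end{equation}

\begin{lemma}\label{lem:A}
Regard $A_1$ and $A_2$ as functions of $t=-\ln(1-v)$.
Then $\ln(A_1/A_2)$ is strictly concave, and it is increasing if $\gamma_1\le\gamma_2$.
For $c>0$, the set $\{A_1>cA_2\}$ is a possibly empty interval, on which $A_1-cA_2$ is log-concave. Finally,
\begin{equation}\label{eq:intA}
\int_0^1(A_1-A_2)\diff v=\frac{\Delta}{\lambda(m_1+1)(m_2+1)}.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\frac{A_1}{A_2}=e^{(\gamma_2-\gamma_1)t}\,\frac{\mu_1+\alpha v}{\mu_2+\nu v}.
\]
Since $\alpha\mu_2>\nu\mu_1$, the fraction is strictly increasing and concave in $v$.
As $v=1-e^{-t}$ is increasing and strictly concave, the first statement follows.
In particular $A_2/A_1$ is convex in $t$, and $1-cA_2/A_1$ is concave.
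The function $A_1=e^{-(m_1-1)t}(\mu_1+\alpha v)$ is log-concave in $t$, and the second statement follows from $A_1-cA_2=A_1(1-cA_2/A_1)$.
Lastly,
\begin{equation}\label{eq:massA}
\int_0^1A_1\diff v=\frac{(\lambda+1)\mu_1}{\lambda(m_1+1)},\qquad\int_0^1A_2\diff v=\frac{\mu_2+1}{m_2+1},
\end{equation}
and $(\lambda+1)\mu_1(m_2+1)-\lambda(\mu_2+1)(m_1+1)=\Delta$.
\end{proof}

\section{Proofs}

In Appendices~\ref{app:PA}--\ref{app:many} the synapse is inhibitory. Its postsynaptic rate is
\[
r(w)=\E\big[(\nu-wY)^+\big]=\int_0^\nu Q(x/w)\diff x .
\]
As $w\to0$, the functions $F_i$ converge to their values for two independent Poisson trains with rates $\lambda$ and $\nu$.
This gives the values of $R(0+)$ in Theorem~\ref{th:unique}.
Also $Y\ge e^{-T_1}$, so $\beta(wY)>0$ implies $e^{-T_1}<\nu/w$. For PNS and PNR, therefore,
\begin{equation}\label{eq:F1large}
F_1(w)\le(\nu/w)^{\gamma_1}r(w).
\end{equation}
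By~\eqref{eq:ratio}, Theorem~\ref{th:unique}(a) follows once $R$ is shown to decrease strictly to $0$.

\subsection{All-to-all pairing at an inhibitory synapse}\label{app:PA}

Put $a=\nu/w$ and $G(a)=\E[(a-Y)^+]$, so that $G'=Q$. The Mecke formula for the Poisson process gives
\[
F_1(w)=\lambda\int_0^\infty e^{-\gamma_1t}\,\E\big[\beta(w(Y+e^{-t}))\big]\diff t,
\]
and hence
\[
R(w)=\gamma_2\int_0^1u^{\gamma_1-1}\frac{G(a-u)}{G(a)}\diff u .
\]
By Lemma~\ref{lem:TP2}(a), $q/Q$ is decreasing, so $Q(a-u)/Q(a)$ is non-decreasing in $a$. It follows that
\[
\frac{G(a)}{G'(a)}=\int_0^a\frac{Q(a-u)}{Q(a)}\diff u
\]
is strictly increasing.
Thus $G(a-u)/G(a)$, which vanishes for $a\le u$, is strictly increasing in $a$ for $a>u$.
So $R$ is strictly decreasing in $w$. It tends to $0$, since $R(w)\le\gamma_2a^{\gamma_1}/\gamma_1$. \qed

\subsection{Nearest neighbor symmetric pairing at an inhibitory synapse}\label{app:PNS}

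We show that $F_1/r$ is strictly decreasing and that $F_2/r$ is non-decreasing.
With~\eqref{eq:F1large}, this proves that $R$ decreases strictly to $0$.

\medskip\noindent\emph{The pre-post term.}
Let $J(x)=\int_0^\infty e^{-\mu_1t}\beta(xe^{-t})\diff t$, so that $xJ'=\beta-\mu_1J$. By~\eqref{eq:last} and~\eqref{eq:shift},
\[
F_1(w)=\lambda\E\big[J(w(1+Y))\big]=\E\big[(\beta-\gamma_1J)(wY)\big].
\]
We have $J(x)=\nu/\mu_1-x/(\mu_1+1)$ for $x\le\nu$, and $J(x)=J(\nu)(\nu/x)^{\mu_1}$ for $x\ge\nu$.
For any $c$, integration by parts gives
\[
F_1(w)-c\,r(w)=\int_0^\infty\phi(x)Q(x/w)\diff x,\qquad
\phi(x)=\begin{cases}\dfrac{1+\lambda}{1+\mu_1}-c,&x<\nu,\\[2mm] \gamma_1J'(x)<0,&x>\nu.\end{cases}
\]
Fix $w$ and take $c=F_1(w)/r(w)$.
The integral vanishes at $w$, so the constant value of $\phi$ on $(0,\nu)$ is positive.
By Lemma~\ref{lem:TP2}(c), $F_1(w')<c\,r(w')$ for every $w'>w$.

\medskip\noindent\emph{The post-pre term.}
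Let $Y^0(s)=\sum_{0<t_n\le s}e^{-(s-t_n)}$ and
\[
V_w(x)=\int_0^\infty e^{-\gamma_2t}\,\E\exp\left(-\int_0^t\beta\big(xe^{-s}+wY^0(s)\big)\diff s\right)\diff t .
\]
Since $\beta$ is non-increasing, $V_w(x)$ is non-decreasing in both $x$ and $w$. By~\eqref{eq:T2} and stationarity,
\[
\frac{F_2(w)}{r(w)}=\lambda\int V_w(x)\,\pi_w(\diff x),\qquad\pi_w(\diff x)=\frac{\beta(x)\P(wY\in\diff x)}{r(w)} .
\]
It remains to check that the probability measure $\pi_w$ on $[0,\nu]$ increases stochastically with $w$.
This is a familiar type of comparison for weighted laws, see~\cite{Caperaa}, and it is direct here. For $0<z<\nu$,
\[
\frac{\pi_w((z,\nu])}{\pi_w([0,z])}=
\frac{\displaystyle\int_z^\nu\left(\frac{Q(x/w)}{Q(z/w)}-1\right)\diff x}{\displaystyle\nu-z+\int_0^z\frac{Q(x/w)}{Q(z/w)}\diff x}.
\]
By Lemma~\ref{lem:TP2}(b), the numerator is non-decreasing in $w$ and the denominator is non-increasing. \qed

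\subsection{Reduced pairing at an inhibitory synapse}\label{app:PNR}

Since $\beta\le\nu$, we have $U_{\gamma_2}\ge1/m_2$ and $F_2\ge\lambda r/m_2$.
By~\eqref{eq:F1large}, $R(\infty)=0$ for all parameters.

For $x\ge\nu$, no spike occurs before the potential has decayed to $\nu$. So~\eqref{eq:k} gives
\[
k_1(x)=-\gamma_1\psi_{\gamma_1}(\nu)(\nu/x)^{\mu_1},\qquad k_2(x)=0,\qquad x\ge\nu .
\]
Together with~\eqref{eq:kA}, this shows that the continuous functions $k_i$ are piecewise $C^1$, vanish at infinity, and have bounded integrable derivatives. Hence
\[
F_i(w)=-\int_0^\infty k_i'(x)Q(x/w)\diff x .
\]
As $yq(y)$ is continuous and bounded by $\lambda$, the functions $F_i$ and $R$ are $C^1$ on $(0,\infty)$. By Sard's theorem,
\begin{equation}\label{eq:sard}
\text{for almost every $b$, all zeros of $R-b$ in $(0,\infty)$ are simple.}
\end{equation}

The function $H_c$ of~\eqref{eq:H} can now be written as
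\[
H_c(w)=\int_0^\infty\phi(x)Q(x/w)\diff x,\qquad\phi=\frac{c\,m_2k_2'-m_1k_1'}{\lambda}.
\]
Here $\int_0^\infty\phi=\nu(1-c)$ and $\phi<0$ on $(\nu,\infty)$. For $x<\nu$, formula~\eqref{eq:kA} gives
\begin{equation}\label{eq:series}
\phi(x)=\sum_{n\ge0}\frac{n+1}{n!}\,u_nx^n,\qquad u_n=\int_0^1(A_1-cA_2)(v)\,v^n\diff v .
\end{equation}

\medskip\noindent\emph{Case $\Delta\ge0$.}
Let $0<c\le1$. By~\eqref{eq:intA}, $u_0\ge0$.
By Lemma~\ref{lem:A}, $A_1-cA_2$ is positive on an interval $(v_1,v_2)$ and non-positive on the rest of $(0,1)$.
The function $S(v)=\int_v^1(A_1-cA_2)$ is at least $u_0$ on $[0,v_1]$, decreases on $[v_1,v_2]$, and is non-positive on $[v_2,1]$.
So there is $v_0\in[0,1]$ such that $(v-v_0)S(v)\le0$ for all $v$. For $n\ge1$, integration by parts gives
\[
\frac{u_{n+1}}{n+1}=\int_0^1S(v)v^n\diff v\le v_0\int_0^1S(v)v^{n-1}\diff v=v_0\,\frac{u_n}{n}.
\]
Hence either all the $u_n$ are non-negative, or there is $n_0\ge1$ with $u_n\ge0$ for $n<n_0$ and $u_n\le0$ for $n\ge n_0$.
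In the second case, $\phi(x)/x^{n_0}$ is non-increasing on $(0,\nu)$.
In both cases there is $x_0\in[0,\nu]$ with $\phi\ge0$ on $(0,x_0)$ and $\phi\le0$ on $(x_0,\infty)$.
Since $\int\phi\ge0$, we have $x_0>0$.

By Lemma~\ref{lem:TP2}(c), $H_c(w)/Q(x_0/w)$ is strictly decreasing. Its limit at $0$ is $\nu(1-c)$.
With $c=1$, this gives $R<R_0$ on $(0,\infty)$.
Given $w$, we may then take $c=R(w)/R_0$, and we obtain $R(w')<R(w)$ for all $w'>w$.
This completes the proof of Theorem~\ref{th:unique}(a).

\medskip\noindent\emph{Case $\Delta<0$.}
Take $c=1$. Then $\int\phi=0$, and $\phi(0)=u_0<0$ by~\eqref{eq:intA} and~\eqref{eq:series}.
As $w\to0$, dominated convergence gives
\[
\frac{H_1(w)}{w}=-\int_0^\infty\phi(wy)\P(Y>y)\diff y\longrightarrow-\lambda u_0>0 .
\]
So $\max R>R_0=R(0+)$. Let $b\in(R_0,\max R)$ be as in~\eqref{eq:sard}.
Then $R'>0$ at the first zero of $R-b$, and $R'<0$ at the last one.
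By~\eqref{eq:ratio}, this proves Theorem~\ref{th:unique}(b). \qed

\subsection{Construction of many stable weights}\label{app:many}

For $a>0$ and $\kappa>0$, define
\[
\sigma_a=\left(\ln\frac{1+Y}{a}\right)^+,\qquad
\Psi(a)=\kappa\,\P(a-1<Y\le a)-\E\big[\sigma_ae^{-\lambda\sigma_a}\big].
\]
The function $\Psi$ depends only on $\lambda$ and $\kappa$.
We first show that it governs the drift for large $\nu$, and then that it oscillates for small $\lambda$.

\begin{proposition}\label{prop:limit}
Fix $\lambda,\gamma_2,\kappa,a>0$, and define $\gamma_1$ by~\eqref{eq:scaling}. For the inhibitory PNR scheme,
\[
\lim_{\nu\to\infty}\frac{R(\nu/a)-1}{\gamma_1}=\frac{\Psi(a)}{Q(a)} .
\]
\end{proposition}

\begin{proof}
All the functions $F_i$ are evaluated at $w=\nu/a$.
We compare $F_1$ and $F_2$ with the quantity $F_0$ of Proposition~\ref{prop:drift}.

For $y>0$, the quantity $\Lambda(wy,t)=\nu\int_0^t(1-ye^{-s}/a)^+\diff s$ vanishes if $t\le(\ln(y/a))^+$, and tends to infinity with $\nu$ otherwise.
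So $D_{wy}\to(\ln(y/a))^+$ in probability. By~\eqref{eq:F12} and~\eqref{eq:last},
\begin{equation}\label{eq:lim0}
F_0\longrightarrow\lambda\E\big[e^{-\lambda\sigma_a}\big]=\lambda Q(a).
\end{equation}
Since $\gamma_1\to0$, the function $e^{-\lambda t}(1-e^{-\gamma_1t})/\gamma_1$ converges to $te^{-\lambda t}$, uniformly on $\R_+$. Therefore
\begin{equation}\label{eq:lim1}
\frac{F_0-F_1}{\gamma_1}\longrightarrow\lambda\E\big[\sigma_ae^{-\lambda\sigma_a}\big].
\end{equation}

Next put $\zeta(t)=t-1+e^{-t}$.
If $x=\nu(1-u)$ with $0<u<1$, then $\beta(x)=\nu u$ and $\Lambda(x,t)=\nu ut+\nu(1-u)\zeta(t)$. By~\eqref{eq:F12},
\[
F_0-F_2=\frac{\lambda\gamma_2}{\nu}\,\E\big[j_\nu(1-Y/a)\ind{Y<a}\big],
\]
where
\[
j_\nu(u)=\nu^2u\int_0^\infty\frac{1-e^{-\gamma_2t}}{\gamma_2}\,e^{-\lambda t-\nu ut-\nu(1-u)\zeta(t)}\diff t .
\]
We have $\min(t,t^2)/3\le\zeta(t)\le\min(t,t^2/2)$ and $te^{-\gamma_2t}\le(1-e^{-\gamma_2t})/\gamma_2\le t$.
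So the integrand is at most $te^{-\nu ut}$, at most $te^{-\nu\zeta(t)}$, and at least $te^{-\nu ut}(1-\mu_2t-\nu t^2/2)$.
For $\nu\ge1$, integration of these bounds gives
\[
\frac1u-\frac{2\mu_2+3}{\nu u^3}\le j_\nu(u)\le\min\left(\frac1u,\,C\nu u\right),
\]
with an absolute constant $C$.

The density of $1-Y/a$ is $aq(a-au)$, which is continuous on $[0,1/2]$.
The ranges $u<\nu^{-1/2}$ and $u>1/2$ thus contribute $O(1)$ to the expectation.
So does the error made by replacing $j_\nu(u)$ by $1/u$ in the remaining range. Hence
\[
\E\big[j_\nu(1-Y/a)\ind{Y<a}\big]=\int_{\nu^{-1/2}}^{1/2}\frac{aq(a-au)}{u}\diff u+O(1)=\big(aq(a)+o(1)\big)\frac{\ln\nu}{2}.
\]
By~\eqref{eq:scaling} and~\eqref{eq:delay},
\begin{equation}\label{eq:lim2}
\frac{F_0-F_2}{\gamma_1}\longrightarrow\kappa\,aq(a)=\lambda\kappa\,\P(a-1<Y\le a).
\end{equation}
Relations~\eqref{eq:lim0}--\eqref{eq:lim2} give $(F_1-F_2)/\gamma_1\to\lambda\Psi(a)$ and $F_2\to\lambda Q(a)$.
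\end{proof}

\begin{lemma}\label{lem:osc}
Let $N\ge1$ and $0<\delta<1/4$. There are $\kappa\in(0,\delta)$ and $\lambda_0>0$ such that, for $\lambda<\lambda_0$ and $n=2,\dots,N+1$,
\[
\Psi(n-\delta)<0,\qquad\Psi(n-\kappa/4)>0,\qquad\Psi(n+\delta)<0 .
\]
\end{lemma}

\begin{proof}
Let $k\ge1$ be an integer and $k<a<k+1$. Fix $y\in(a-1,k)$.
On the event $\{y<Y\le a\}$, we have $0<\ln((1+y)/a)\le\sigma_a\le\ln2$.
By Lemma~\ref{lem:tail}, this event has probability at least $c_y\lambda^k-C_a\lambda^{k+1}$. Thus
\[
\liminf_{\lambda\to0}\lambda^{-k}\,\E\big[\sigma_ae^{-\lambda\sigma_a}\big]>0,
\qquad\text{while}\qquad\P(a-1<Y\le a)\le C_{a-1}\lambda^k .
\]
If $\kappa$ is small enough, depending only on $a$, then $\Psi(a)<0$ for all small $\lambda$.
Fix $\kappa\in(0,\delta)$ that works for the $2N$ points $a=n\pm\delta$.

Now let $\theta=\kappa/4$ and $a=n-\theta$. Since $a\ge1$,
\[
\sigma_a\le(1+Y-a)^+\le2\theta\,\ind{Y>n-1-\theta}+Y\ind{Y>n-1+\theta}.
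\]
The first statement of Lemma~\ref{lem:tail} gives
\[
\Psi(a)\ge\frac\kappa2\,\P(Y>n-1-\theta)-\kappa\,\P(Y>n-\theta)-\lambda\,\P(Y>n-2+\theta).
\]
By the second statement, the first term is at least a positive multiple of $\lambda^{n-1}$, and the other two are $O(\lambda^n)$.
So $\Psi(a)>0$ for all small $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
(a) Take $\kappa$ and $\lambda_0$ from Lemma~\ref{lem:osc}, and fix $\lambda<\lambda_0$ and $\gamma_2$.
By Proposition~\ref{prop:limit}, for all large $\nu$ and each $n=2,\dots,N+1$, the function $R-1$ has the signs $-,+,-$ at
\[
\frac{\nu}{n+\delta}<\frac{\nu}{n-\kappa/4}<\frac{\nu}{n-\delta}.
\]
The same holds for $R-b$ when $b$ is close to $1$.
If $b$ is also as in~\eqref{eq:sard}, each of the $N$ intervals contains a zero of $R-b$ with $R'>0$ and one with $R'<0$.
By~\eqref{eq:ratio}, one of them is stable and the other is unstable, whatever the sign of $B_1$.

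(b) Here we use the singularity of the shot noise law at the origin for $\lambda<1$, see~\cite{Gilbert,Ichiki}. Write
\[
\Theta(a)=\frac{\Psi(a)}{Q(a)}=\kappa\left(1-\frac{Q(a-1)}{Q(a)}\right)-\vartheta(a),\qquad
\vartheta(a)=\frac{\E[\sigma_ae^{-\lambda\sigma_a}]}{Q(a)} .
\]
The function $\vartheta$ is positive, locally Lipschitz, and tends to $0$ at infinity. For $a\le1$,
\[
\vartheta(a)=\frac1{Q(1)}\,\E\left[(1+Y)^{-\lambda}\ln\frac{1+Y}{a}\right],
\]
so $\vartheta(0+)=\infty$.
Choose $\kappa\in(0,\vartheta(1))$. Then $\Theta(0+)=-\infty$, $\Theta(1)<0$ and $\Theta(\infty)=0$.
Since $\lambda<1$ and $Q(s)=Q(1)s^\lambda$ for $s\le1$,
\[
\Theta(1+s)-\Theta(1)\sim-\kappa s^\lambda\qquad\text{as }s\downarrow0 .
\]
There are therefore $a_1<1<a_2<a_3$ and a level $\theta$ such that
\[
\max(\Theta(a_1),\Theta(a_2))<\theta<\min(\Theta(1),\Theta(a_3)).
\]
Take $\nu$ large, with $\gamma_1$ given by~\eqref{eq:scaling}, and then $b$ close to $1+\gamma_1\theta$ and as in~\eqref{eq:sard}.
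By Proposition~\ref{prop:limit}, $R-b$ has the signs $+,-,+,-$ at $\nu/a_3<\nu/a_2<\nu<\nu/a_1$.
It thus has two downward crossings, which are stable for a Hebbian rule.
\end{proof}

\subsection{Reduced pairing at an excitatory synapse}\label{app:exc}

We prove Theorem~\ref{th:exc}.
By~\eqref{eq:kA}, the functions $k_i$ are bounded, with $k_i(0)=\lambda\nu/m_i$ and $k_i(\infty)=\lambda$.
So $R(\infty)=1$, and $R(0+)=R_0$ if $\nu>0$.
If $\nu=0$, then $R(0+)=R_0\int A_1/\int A_2$, which is the stated value by~\eqref{eq:massA}.

Let $K_w(v)=\E[wYe^{-wvY}]$. This function of $v$ is positive, decreasing and convex, and it equals $\ell(wv)/v$ for $v>0$.
By~\eqref{eq:kA} and~\eqref{eq:H},
\begin{equation}\label{eq:Hexc}
H_c(w)=\nu(1-c)+\int_0^1(A_1-cA_2)K_w\diff v=\int_0^\infty\phi_c(v)\ell(wv)\frac{\diff v}{v},
\end{equation}
where
\[
\phi_c(v)=\nu(1-c)+(A_1-cA_2)(v)\ind{v<1}.
\]
The function $\phi_c$ is not almost everywhere zero, because $A_1/A_2$ is not constant.

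\subsubsection*{Existence of $w^*$}

Since $R$ is continuous, it suffices to prove that $R(w_2)>\min(R(w_1),R(w_3))$ whenever $w_1<w_2<w_3$.
Suppose otherwise, and put $c=R(w_2)/R_0$. Then $H_c(w_1)\ge0$, $H_c(w_2)=0$ and $H_c(w_3)\ge0$. There are three cases.

\medskip\noindent\emph{Case $c\ge1$ or $\nu=0$.}
Here $\nu(c-1)\ge0$, so $\phi_c\le0$ on $[1,\infty)$.
By Lemma~\ref{lem:A}, the set $\{A_1-cA_2>\nu(c-1)\}$ is an interval.
This contradicts Lemma~\ref{lem:TP3}.

\medskip\noindent\emph{Case $c<1$, $\nu>0$ and $\gamma_1\ge\gamma_2$.}
Here $\Delta>0$ and $A_1(0)\ge A_2(0)$.
By Lemma~\ref{lem:A}, there is $v_0\in[0,1]$ with $A_1\ge A_2$ on $(0,v_0)$ and $A_1\le A_2$ on $(v_0,1)$.
For every $w$,
\[
H_c(w)>H_1(w)\ge K_w(v_0)\int_0^1(A_1-A_2)\diff v>0 .
\]
This contradicts $H_c(w_2)=0$.

\medskip\noindent\emph{Case $c<1$, $\nu>0$ and $\gamma_1<\gamma_2$.}
Put $m=m_2$, $d=\gamma_2-\gamma_1>0$ and $\theta=\nu(1-c)>0$. On $(0,1)$, define
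\[
\chi(v)=(1-v)^{1-m}\phi_c(v)=\theta(1-v)^{1-m}+(1-v)^{-d}(\mu_1+\alpha v)-c(\mu_2+\nu v).
\]
We show that $\chi'>0$ at every zero of $\chi$. Since $\alpha>\nu$,
\[
\chi'(v)>\theta\big(1-(1-m)(1-v)^{-m}\big)+\frac{d\,\nu v}{1-v}.
\]
This is positive if $m\ge1$. Suppose that $m<1$ and $\chi(v)=0$.
Then $c(\mu_2+\nu v)>\mu_1+\nu v$, and so
\[
d>(1-c)(\mu_2+\nu v)\ge(1-c)mv .
\]
Thus $d\,\nu>\theta mv$. Using $(1-v)^{1-m}\le1-(1-m)v$, we obtain
\[
\frac{(1-v)\chi'(v)}{\theta}>1-v-(1-m)\big(1-(1-m)v\big)+mv^2=m(1-v)^2+m^2v>0 .
\]
So $\chi$ has at most one zero, and passes from negative to positive values there.
As $\phi_c=\theta>0$ on $[1,\infty)$, the set $\{\phi_c>0\}$ is an interval.
This again contradicts Lemma~\ref{lem:TP3}.

\subsubsection*{The condition $w^*>0$}

This condition holds if and only if $R(w)>R(0+)$ for some $w$.

Let $\nu>0$. By~\eqref{eq:Hexc}, $H_1(w)/w\to\lambda\int_0^1(A_1-A_2)\diff v$ as $w\to0$. So $w^*>0$ if $\Delta>0$.
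If $\Delta\le0$, then $\gamma_1<\gamma_2$ and $A_1/A_2$ is increasing.
There is then $v_0\in[0,1]$ with $A_1\le A_2$ on $(0,v_0)$ and $A_1\ge A_2$ on $(v_0,1)$. Hence
\[
H_1(w)\le K_w(v_0)\int_0^1(A_1-A_2)\diff v\le0
\]
for all $w$, and $w^*=0$.

Let $\nu=0$, and take $c=R(0+)/R_0$. Then $\int_0^1\phi_c\diff v=0$, and
\[
\int_0^1v\,\phi_c(v)\diff v=c\left(\frac{\lambda+2}{(\lambda+1)(\mu_1+2)}-\frac1{\mu_2+1}\right).
\]
This first moment has the sign of $(\lambda+2)\gamma_2-(\lambda+1)\gamma_1$. As $w\to0$,
\[
H_c(w)=-w^2\,\E[Y^2]\int_0^1v\,\phi_c(v)\diff v+O(w^3),
\]
so $w^*>0$ if the moment is negative.
Suppose that it is non-negative. Let $L$ be the affine function that agrees with $K_w$ at the two ends of the interval $\{\phi_c>0\}$.
Its slope is negative, and $\phi_c\,(K_w-L)\le0$ by convexity.
Hence $H_c(w)\le\int_0^1\phi_cL\diff v\le0$ for all $w$, and $w^*=0$.

\subsubsection*{The condition $w^*<\infty$}

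This condition holds if and only if $R(w)>1$ for some $w$.

Suppose that $\lambda\gamma_2\le(\lambda-1)\gamma_1$, and take $c=m_1/m_2$. Then $c>1$, $cR_0=1$, and
\[
\phi_c(0)=0,\qquad\phi_c'(0)=\frac{m_1}{\lambda}\big(\lambda\gamma_2-(\lambda-1)\gamma_1\big)\le0 .
\]
If $\nu>0$, then $A_1-cA_2$ starts at $\nu(c-1)>0$ with a non-positive slope.
By the log-concavity in Lemma~\ref{lem:A}, it never exceeds this value.
If $\nu=0$, the concave function $t\mapsto\ln(A_1/(cA_2))$ starts at $0$ with a non-positive slope, so $A_1\le cA_2$.
In both cases $\phi_c\le0$. Hence $R\le1$ and $w^*=\infty$.

Suppose now that $\lambda\gamma_2>(\lambda-1)\gamma_1$.
The first integral in~\eqref{eq:U}, which is also valid with $\gamma_i$ replaced by $0$, gives
\[
U_\gamma(x)=\frac1x-\frac{\lambda+\nu+\gamma-1}{x^2}+O(x^{-3})\qquad\text{as }x\to\infty .
\]
Thus $\psi_0(x)-\psi_{\gamma_1}(x)\sim\gamma_1/x$ and $\beta(x)(U_0-U_{\gamma_2})(x)\sim\gamma_2/x$.
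By~\eqref{eq:F12}, dominated convergence and Fatou's lemma,
\[
\lim_{w\to\infty}w(F_0-F_1)=\lambda\gamma_1\E\left[\frac1{1+Y}\right],\qquad
\liminf_{w\to\infty}w(F_0-F_2)\ge\lambda\gamma_2\E\left[\frac1Y\right].
\]
If $\lambda\le1$, then $\E[1/Y]=\infty$.
If $\lambda>1$, then $\E[1/Y]$ is finite. Dividing~\eqref{eq:delay} by $y^2$ and integrating gives
\[
(\lambda-1)\E\left[\frac1Y\right]=\lambda\E\left[\frac1{1+Y}\right].
\]
In both cases $\gamma_2\E[1/Y]>\gamma_1\E[1/(1+Y)]$.
So $F_1>F_2$ for large $w$, and $w^*<\infty$. This completes the proof of Theorem~\ref{th:exc}. \qed

\end{document}
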